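\documentclass[aps,pre,twocolumn,10pt]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath,bm,braket,enumerate}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SH}{\mathcal{S}(\mathcal{H})}
\newcommand{\BH}{\mathcal{B}(\mathcal{H})}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\z}{{\bf z}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\st}{\mathsf{q}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Undecidability of filter injectivity and of the echo state property in quantum reservoir computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

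\begin{abstract}
A quantum reservoir should forget its initial state and keep different input sequences apart. Earlier work sought verifiable conditions for these two requirements, known as the echo state property and filter injectivity. We prove that no algorithm decides either of them from an exact description of the reservoir. Injectivity is undecidable for one strictly contractive qubit whose channel depends polynomially on one scalar input, even under the rank condition previously proposed as a criterion. Under that condition the problem is equivalent to the halting problem. Without it, the problem is strictly harder, already for a qutrit. The echo state property is undecidable for one qubit with rational dependence on three inputs, although it is decidable for classical stochastic reservoirs and for finite input alphabets. With more qubits, both problems remain undecidable when the input is encoded as a single rotation angle. We also give a positive result. For strictly contractive channels that are invertible as linear maps, the exact outcome statistics of one fixed, arbitrarily weak, three-outcome measurement determine the input sequence if and only if distinct input values select distinct channels.
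\end{abstract}

\maketitle

\section{Introduction}

Quantum reservoir computing (QRC) processes a time series by feeding it to a fixed open quantum system and training only a readout of its observables \cite{fujii,chen}. Since the dynamics is not trained, its suitability has to be established beforehand. Two requirements come first. The reservoir must forget its initial state, which is the echo state property (ESP). It should also keep different input sequences apart, because no readout can undo a confusion between them.

Mart\'inez-Pe\~na and Ortega have studied these requirements systematically. They characterized the ESP by the existence of a contracting norm and identified the reservoirs whose output ignores the input \cite{mpo23}. They then asked when the filter, that is, the map from input sequences to state sequences, is injective \cite{mpo25}. This question is tied to the learning of dynamical systems \cite{gho}. They proposed a rank condition as a sufficient criterion, applied it to contracted-encoding channels, and noted that it can be hard to evaluate even for one qubit. Other work treats a nonstationary ESP \cite{kobayashi}, injectivity on finite data sets \cite{quark}, and the ESP and input separability under monitoring \cite{monitored}. A designer would like to have tests that take a reservoir and say whether it has these properties.

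This paper shows that no such tests exist. Filter injectivity is undecidable for a single contracted-encoding qubit whose encoding is polynomial in one scalar input. The noise may be any fixed invertible, strictly contractive channel with rational entries, and the rank condition may be assumed to hold everywhere. We also determine the exact degree of unsolvability of injectivity, with and without the rank condition. The ESP is undecidable for one qubit with rational dependence on three inputs. This second result needs both quantum states and continuous inputs, since the problem becomes decidable when either is removed. Finally, we show that a simple necessary and sufficient condition for injectivity does exist, for invertible strictly contractive channels, if the output is taken to be the statistics of a suitable measurement record.

Several earlier results are close to ours. Dube encoded word equations in planar affine contractions to prove that it is undecidable whether the attractor of a finite iterated function system meets a segment \cite{dube}. We use his positional coding. The additional difficulty here is that the input ranges over an interval and enters polynomially, so the three Bloch coordinates must carry the computation, detect invalid inputs, and exclude all unintended collisions. Injectivity of acceptance probabilities is undecidable for quantum finite automata \cite{bell}, but that problem concerns one number per finite word. Other undecidable problems about products of channels appear in Refs.~\cite{wolf,eisert}, and the latter exhibits a classical--quantum gap of the kind found here. Our treatment of the ESP uses the planar simulation of Turing machines \cite{moore} together with Hooper's theorem \cite{hooper}, as was done for the stability of saturated linear systems \cite{bbkt}. The result on measurement records adapts the gauge argument for matrix product states \cite{mps}; see Ref.~\cite{guta} for the identification of time-independent quantum Markov chains.

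Section \ref{sec:definitions} fixes the setting and states the facts from computability theory that we use. In Sec.~\ref{sec:results}, Theorem \ref{th:inj} proves that injectivity is undecidable, Corollary \ref{cor:rot} transfers this to rotation encodings, and Theorem \ref{th:degree} gives the exact complexity. Theorem \ref{th:esp} and Proposition \ref{prop:dec} treat the ESP, and Theorem \ref{th:record} treats measurement records. Section \ref{sec:discussion} discusses the scope of the results.

\section{Notation, definitions, and preliminary results}\label{sec:definitions}

We follow the framework of Refs.~\cite{mpo23,mpo25}. Let $\mathcal H$ be a Hilbert space of finite dimension $d\geq2$, let $\BH$ be its space of operators, and let $\SH$ be the set of density matrices. A {\it reservoir} is a continuous family of quantum channels $T_\z$, indexed by a compact set $D_n\subset\mathbb R^n$, with state equation
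\begin{equation}\label{eq:state}
\rho_t=T_{\z_t}(\rho_{t-1}).
\end{equation}
Channels do not increase the distance $\|\rho-\sigma\|_1$ between states. This distance attains its maximum value $2$ exactly when $\tr(\rho\sigma)=0$, and we then call the states {\it orthogonal}. The reservoir is {\it strictly contractive} if all $T_\z$ contract the distance by a common factor smaller than one. This holds for the {\it contracted-encoding} reservoirs $T_\z=\E\circ\J_\z$ of Ref.~\cite{mpo25}, where $\J_\z$ is any channel and $\E$ is a fixed strictly contractive one. An example of $\E$ is the reset-rate channel $\rho\mapsto(1-\epsilon)\rho+\epsilon\sigma$, with $0<\epsilon<1$.

We call a channel {\it invertible} if it is invertible as a linear map on $\BH$. A reservoir is {\it rotation-encoded} if $T_\theta=\E\circ\mathcal R_\theta$, where $\mathcal R_\theta$ applies $e^{-i\theta\sigma^y/2}$ to each qubit of a probe register and $\E$ is any channel independent of $\theta$.

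\subsection{Echo state property (ESP)}

A reservoir has the ESP when \eqref{eq:state} has exactly one solution in $\SH^{\mathbb Z}$ for each input in $(D_n)^{\mathbb Z}$. A solution always exists: start from any state at time $-m$ and extract a diagonal subsequence as $m\to\infty$. We use the following form of the contraction criterion of Ref.~\cite{mpo23}.

\begin{lemma}\label{lm:esp}
The ESP fails if and only if, for every $m$, some composition $T_{\z_m}\circ\cdots\circ T_{\z_1}$ maps two states to orthogonal states.
\end{lemma}

\begin{proof}
Suppose that there is no such composition for some $m$. By compactness, there is $r<1$ such that any two images under the same $m$-step composition are within distance $2r$. Every traceless Hermitian $X$ equals $\|X\|_1/2$ times a difference of states, so these compositions are $r$-contractions. Two solutions with the same input are therefore within distance $2r^j$ for all $j$, and they coincide.

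Conversely, take a pair of trajectories of $2m$ steps that end in orthogonal states, and place them at times $-m,\dots,m$. They are orthogonal throughout, since distances cannot increase. A diagonal subsequence gives an input with two distinct solutions.
\end{proof}

\subsection{Filters and reachable states}

Under the ESP, the {\it filter} $U:(D_n)^{\mathbb Z_-}\to\SH^{\mathbb Z_-}$ maps each left-infinite input to its solution. The set of {\it reachable states} is $V_R=\{U(\underline\z)_0\}$. Let $V_m$ be the set of all images of states under $m$-step compositions. These compact sets decrease with $m$, and a diagonal argument gives $V_R=\bigcap_mV_m$.

We say that there is a {\it collision} at $\rho$ if $T_\z(\rho)=T_{\z'}(\rho)$ for some $\z\neq\z'$. The sufficiency in the next lemma is due to Ref.~\cite{mpo25}.

\begin{lemma}\label{lm:collision}
Under the ESP, the filter is injective if and only if there is no collision at any reachable state.
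\end{lemma}

\begin{proof}
If two inputs differ at time $t$ and have the same output, there is a collision at their common state at time $t-1$. Conversely, if $\z$ and $\z'$ collide at $U(\underline{\bf w})_0$, then appending $\z$ or $\z'$ to $\underline{\bf w}$ gives two inputs with the same output.
\end{proof}

The {\it rank condition} of Ref.~\cite{mpo25} holds at $\rho$ if the differential of $\z\mapsto T_\z(\rho)$ has rank $n$ at every $\z\in D_n$.

\subsection{SAS representation}

In affine coordinates $\x\in\mathbb R^N$, with $N=d^2-1$, a reservoir becomes a state-affine system (SAS)
\begin{equation}\label{eq:sas}
\x_t=p(\z_t)\x_{t-1}+q(\z_t).
\end{equation}
If $\sup_\z\|p(\z)\|<1$, its only bounded solution is
\begin{equation}\label{eq:series}
\x_t=\sum_{j\geq0}p(\z_t)\cdots p(\z_{t-j+1})\,q(\z_{t-j}).
\end{equation}
We need to pass in the other direction, from an SAS to a reservoir. Call a matrix {\it rational} if its entries lie in $\mathbb Q+i\mathbb Q$, and fix a rational basis $B_1,\dots,B_N$ of the traceless Hermitian matrices.

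\begin{lemma}\label{lm:realize}
Let $\E$ be an invertible strictly contractive channel. There is $\delta\in(0,1)$ with the following property. If $\eta>0$, $\|p(\z)\|\leq\delta$, and $\eta\|q(\z)\|\leq\delta$ for all $\z$, then in the coordinates
\begin{equation}\label{eq:coords}
\rho=\E(I/d)+\eta\sum_ix_iB_i
\end{equation}
the system \eqref{eq:sas} is a contracted-encoding reservoir $\E\circ\J_\z$. Moreover, every $\J_\z$ has a positive definite Choi matrix.
\end{lemma}

\begin{proof}
Identify $\mathbb R^N$ with the span of the $B_i$. The required trace-preserving map acts on states by
\[
\J_\z(\rho)=I/d+\E^{-1}\big(p(\z)(\rho-\E(I/d))+\eta q(\z)\big).
\]
It preserves Hermiticity and differs by $O(\delta)$ from the completely depolarizing channel, whose Choi matrix is positive definite.
\end{proof}

\subsection{Decision problems}\label{sec:facts}

A reservoir is {\it rational} if $D_n$ is a box with rational corners and the matrix entries of $T_\z$ are rational functions of $\z$, with coefficients in $\mathbb Q+i\mathbb Q$ and denominators that do not vanish on $D_n$. Such a reservoir is a finite object that can be given to an algorithm. A rotation-encoded reservoir is given by its probe register and a rational channel $\E$.

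A property is in $\Sigma^0_1$ if it has the form ``there is $m$ such that $R(m)$,'' with $R$ decidable. It is in $\Pi^0_2$ if it has the form ``for every $j$ there is $m$ such that $R(j,m)$.'' The halting problem is complete for $\Sigma^0_1$. Halting on all inputs is complete for $\Pi^0_2$, and it cannot be decided even with an oracle for the halting problem \cite{rogers}. We use three further classical results.

{\it Tarski's theorem} \cite{tarski}. The truth of first-order statements about polynomial equations and inequalities over $\mathbb R$, with rational coefficients, is decidable.

{\it Universality of tag systems} \cite{cocke,rogozhin}. A $2$-tag system has a finite alphabet, a halting letter, and a nonempty word $P(\alpha)$ for every other letter $\alpha$. It rewrites a word $\alpha\beta W$, where $\alpha$ and $\beta$ are letters, as $WP(\alpha)$. It stops when the first letter is the halting letter. There is a fixed such system for which the following holds. From a Turing machine one can compute a word $w$ such that all words in the run from $w$ have length at least two, and the run stops if and only if the machine halts on the empty input.

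{\it Hooper's theorem} \cite{hooper}. It is undecidable whether a deterministic Turing machine runs forever from some configuration, where both the internal state and the contents of the two-way infinite tape are arbitrary. By compactness, such a configuration exists if and only if the machine has runs of every finite length.

\section{Results}\label{sec:results}

\subsection{Injective filters}

Our first result concerns the smallest Hilbert space and the smallest number of inputs. The polynomial degree is fixed, and only two numbers vary between instances.

\begin{theorem}\label{th:inj}
Let $\E$ be an invertible, strictly contractive qubit channel with a rational matrix. There is a family of qubit channels $\J_z^{\mu,\nu}$, polynomial in $z\in[-1,1]$ and affine in $(\mu,\nu)\in[0,1]^2$, with rational coefficients, such that the reservoirs $T_z=\E\circ\J_z^{\mu,\nu}$ have the following properties.
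\begin{enumerate}[(i)]
\item For every $(\mu,\nu)$, the rank condition holds at every state, and the channels $T_z$ are invertible and pairwise distinct.
\item From any Turing machine one can compute rational $\mu,\nu$ such that the filter is injective if and only if the machine halts on the empty input.
\end{enumerate}
In particular, filter injectivity is undecidable in this family.
\end{theorem}

The input history will be read as a proposed run of a tag system. Two coordinates record the two sides of a word equation, and the third records whether any input was invalid. The same coordinates are arranged so that only the inputs $1$ and $-1$ can collide.

\begin{proof}
{\it Step 1: a word equation.} Take the tag system of Sec.~\ref{sec:facts} and the word $w$ associated with a machine. Let $u_1,\dots,u_k$ be the two-letter words that do not begin with the halting letter. If $u_i=\alpha\beta$, put $v_i=P(\alpha)$. We claim that the run from $w$ is infinite if and only if
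\begin{equation}\label{eq:word}
u_{i_0}u_{i_1}u_{i_2}\cdots=w\,v_{i_0}v_{i_1}v_{i_2}\cdots
\end{equation}
for some infinite sequence of indices.

If the first $m$ steps delete $u_{i_0},\dots,u_{i_{m-1}}$ and leave the word $w_m$, then
\begin{equation}\label{eq:finiteword}
u_{i_0}\cdots u_{i_{m-1}}w_m=w\,v_{i_0}\cdots v_{i_{m-1}}.
\end{equation}
An infinite run thus gives \eqref{eq:word}. Conversely, \eqref{eq:word} and $|w|\geq2$ force $w$ to begin with $u_{i_0}$. Hence a step is possible, and canceling $u_{i_0}$ gives an equation of the same form for the next word. The claim follows by induction.

Assign distinct rational digits $\xi(\alpha)\in[1/4,1/2]$ to the letters, and let $\gamma$ be the smallest gap between them. For rational $0<\kappa<\gamma$, code finite or infinite words by
\begin{equation}\label{eq:code}
[\alpha_0\alpha_1\cdots]=\sum_j\kappa^j\xi(\alpha_j)\in(0,1).
\end{equation}
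Then $[uW]=[u]+\kappa^{|u|}[W]$. Since $\kappa/(4(1-\kappa))<\gamma$, the code is strictly increasing in the lexicographic order on words of equal length, finite or infinite. Number the $u_i$ in this order.

\medskip
{\it Step 2: the reservoir.} Define the {\it nodes} $\zeta_i=i/(k+1)$ and the polynomial
\[
\omega(z)=\prod_{i=1}^k(z-\zeta_i)^2 .
\]
Let $L_i$ be the Lagrange polynomials with $L_i(\zeta_j^2)=\delta_{ij}$. Choose a rational polynomial $g$ with $g'>0$ on $[0,1]$ and
\[
g(0)=0,\qquad g(\zeta_i^2)=[u_i],\qquad g(1)=1.
\]
Such a polynomial exists for the following reason. To each polynomial that is positive on $[0,1]$, assign its integrals over the $k+1$ intervals cut out by the $\zeta_i^2$. The resulting vectors form a convex set, which is dense in the open positive orthant by the Weierstrass theorem and hence contains that orthant. This gives a real choice of $g'$. In a fixed degree the integral constraints are linear with rational coefficients, and positivity is an open condition, so there is also a rational choice.

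Write $\x=(a,b,c)$ and $\ell=\mu+\nu b-a$. Define $F(\x,z)=(a',b',c')$ by
\begin{equation}\label{eq:F}
\begin{split}
a'&=\kappa^2a+g(z^2),\\
b'&=\sum_iL_i(z^2)^2\big([v_i]+\kappa^{|v_i|}b\big)+\kappa\,\omega(z)\,\ell,\\
c'&=\kappa c+\omega(z)\big(\omega(-z)+1-z^2+\kappa c\big).
\end{split}
\end{equation}
This is an SAS with $\|p(z)\|\leq C\kappa$ and $\|q(z)\|\leq C$. The constant $C$ depends only on $k$, because $0\leq g\leq1$.

Let $\delta$ be as in Lemma \ref{lm:realize}, and fix a rational $0<\eta\leq\delta/C$. The coordinates \eqref{eq:coords} are bounded on $\SH$. We can therefore fix $\kappa$ so small that $C\kappa\leq\delta$ and $\kappa|c|<1$ at every state. We then fix $g$. Lemma \ref{lm:realize} provides the channels $\J_z^{\mu,\nu}$. None of these choices depends on $w$.

\medskip
{\it Step 3: collisions.} Since $g$ is strictly increasing, the first line of \eqref{eq:F} shows that only inputs $z$ and $-z$, with $z>0$, can collide. For them,
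\begin{multline}\label{eq:diff}
F(\x,z)-F(\x,-z)\\
=\big(\omega(z)-\omega(-z)\big)\big(0,\ \kappa\ell,\ 1-z^2+\kappa c\big).
\end{multline}
The scalar factor is nonzero, because $|z-\zeta_i|<z+\zeta_i$ for every $i$. Consequently, a state with $c\geq0$ has a collision if and only if $c=\ell=0$. The colliding inputs are then $\pm1$.

\medskip
{\it Step 4: reachable states.} In the third line of \eqref{eq:F}, the coefficient of $c$ is $\kappa(1+\omega(z))>0$. The constant term is $\omega(z)(\omega(-z)+1-z^2)$, and its second factor is positive on all of $[-1,1]$. By \eqref{eq:series}, every reachable state has $c\geq0$, with equality exactly when all inputs in its history are nodes.

For such a history, write $z_{-j}=\zeta_{i_j}$. The first two lines of \eqref{eq:F} give
\[
a=[u_{i_0}u_{i_1}\cdots],\qquad b=[v_{i_0}v_{i_1}\cdots].
\]
Now set $\mu=[w]$ and $\nu=\kappa^{|w|}$. Then
\begin{equation}\label{eq:ell}
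\ell=[w\,v_{i_0}v_{i_1}\cdots]-[u_{i_0}u_{i_1}\cdots].
\end{equation}
By Step 3, a reachable state with a collision exists if and only if \eqref{eq:word} has a solution. Step 1 and Lemma \ref{lm:collision} prove (ii).

\medskip
{\it Step 5: proof of (i).} For $z\neq0$ we have $\partial_za'=2zg'(z^2)\neq0$. At $z=0$ we have $\partial_zc'=\omega'(0)(1+\kappa c)\neq0$, since $\omega'(0)<0$ and $\kappa|c|<1$. This is the rank condition. The matrix $p(z)$ is triangular, and its diagonal is positive because $\sum_iL_i=1$. Hence $T_z$ is invertible. Finally, \eqref{eq:diff} does not vanish identically in $\x$, so the channels are distinct.
\end{proof}

\begin{remark}\normalfont
Proposition 5 of Ref.~\cite{mpo25} states that the rank condition on $V_R$ implies filter injectivity. Its argument gives only local injectivity of $\z\mapsto T_\z(\rho)$, and the global statement needs a further hypothesis. The last example of that paper shows this when $\epsilon>1/2$ and $D_1=[0,2\pi]$. All reachable Bloch vectors there are nonzero and perpendicular to the rotation axis, so the rank condition holds, yet $0$ and $2\pi$ collide. By Theorem \ref{th:inj}, no decidable further hypothesis singles out exactly the injective reservoirs.
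\end{remark}

\begin{remark}\normalfont\label{rem:margin}
The injective members of the family can be extremely ill-conditioned. Suppose that the tag system stops after $m$ steps. Choose a history of nodes whose indices $i_0,\dots,i_{m-1}$ follow the run. Equations \eqref{eq:finiteword} and \eqref{eq:ell} give $|\ell|\leq\kappa^{2m}$. Appending $1$ or $-1$ produces two inputs that differ by the whole width of the input interval, while their outputs differ by $O(\kappa^{2m})$. A computable positive lower bound for this separation, valid for all injective instances, would bound $m$ and solve the halting problem. Hence no such bound exists.
\end{remark}

The complexity in Theorem \ref{th:inj} sits in the encoding. It can be moved into the fixed channel.

\begin{corollary}\label{cor:rot}
There is a fixed number of qubits for which filter injectivity is undecidable among rotation-encoded reservoirs with $\theta\in[0,\pi]$ and a rational, strictly contractive channel $\E$.
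\end{corollary}

\begin{proof}
Apply Theorem \ref{th:inj} with a rational reset-rate channel $\E_0$. Put $s=(1+z)/2$ and expand in the Bernstein basis of degree $K$:
\[
\J_z^{\mu,\nu}=\sum_{j=0}^K\binom Kjs^j(1-s)^{K-j}\,\mathcal C_j^{\mu,\nu}.
\]
The $j$th coefficient of a monomial $s^r$ is $\binom jr/\binom Kr=(j/K)^r+O(1/K)$. Thus $\mathcal C_j^{\mu,\nu}-\J^{\mu,\nu}_{2j/K-1}=O(1/K)$, uniformly in $j,\mu,\nu$. The coefficients preserve trace and Hermiticity, and the Choi matrices of the compact family $\J_z^{\mu,\nu}$ are uniformly positive definite. Hence all coefficients are channels for some fixed $K$.

Take $K$ probe qubits and one memory qubit. Let $\E$ measure the probes in the computational basis, apply $\E_0\circ\mathcal C_j^{\mu,\nu}$ to the memory if $j$ zeros were found, and reset the probes to $\ket0$. This channel is rational when $\mu,\nu$ are. It is strictly contractive, because with probability $\epsilon$ it prepares a fixed state. In every solution the probes are in $\ket0$, and the memory evolves by $\E_0\circ\J_z^{\mu,\nu}$ with $z=\cos\theta$. Since $\theta\mapsto\cos\theta$ is a bijection onto $[-1,1]$, this filter is injective exactly when the filter in Theorem \ref{th:inj} is.
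\end{proof}

The next theorem identifies what the rank condition does provide. It guarantees that injectivity, when it holds, has a finite certificate.

\begin{theorem}\label{th:degree}
Consider strictly contractive rational reservoirs.
\begin{enumerate}[(i)]
\item If the rank condition holds on $V_R$, the filter is injective if and only if there is $m$ such that no state of $V_m$ has a collision. Under this promise, injectivity is $\Sigma_1^0$-complete, already for $d=2$ and $n=1$.
\item Without the rank condition, injectivity is $\Pi_2^0$-complete, already for $d=3$, $n=1$, and polynomial contracted-encoding reservoirs.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it (i)} Sufficiency follows from Lemma \ref{lm:collision}. For necessity, suppose that $\z_m\neq\z'_m$ collide at $\rho_m\in V_m$ for every $m$. Along a subsequence, $\rho_m\to\rho\in V_R$, $\z_m\to\z$, and $\z'_m\to\z'$. If $\z=\z'$, divide the collision equation by $\|\z_m-\z'_m\|$ and pass to a further subsequence. This gives a unit vector in the kernel of the differential at $(\rho,\z)$, contrary to the rank condition. Hence $\z\neq\z'$, and there is a collision at $\rho$.

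For fixed $m$, the absence of collisions in $V_m$ is decidable by Tarski's theorem. This gives membership in $\Sigma^0_1$, and Theorem \ref{th:inj} gives hardness.

\medskip
{\it (ii)} By compactness, the filter is injective if and only if for every $j$ there is $m$ such that no inputs with $\|\z-\z'\|\geq1/j$ collide in $V_m$. This is a $\Pi^0_2$ property.

For hardness, start from a machine $M$ with inputs in $\mathbb N$. Build a nondeterministic machine with a one-way tape that writes ones for as long as it chooses, possibly forever. If it stops writing, it makes a {\it marked} transition and then simulates $M$ on the number written. It has an infinite run with a marked transition if and only if $M$ fails to halt on some input.

We translate runs into words in the standard way \cite{sipser}. Write a configuration as its tape contents, with the state inserted before the scanned letter. Let $\square$ be the blank, let $\st_0$ be the initial state, and put $w=\st_0\square\#$. The pairs $(u_i,v_i)$ are $(\#,\square\#)$, the pairs $(\alpha,\alpha)$ for tape letters $\alpha$, and
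\[
(\st\alpha,\ \alpha'\st')\quad\text{or}\quad(\beta\st\alpha,\ \st'\beta\alpha')
\]
for each transition $(\st,\alpha)\to(\st',\alpha')$ that moves right or left, respectively, and each tape letter $\beta$. Pairs that come from marked transitions are called marked.

In a solution of \eqref{eq:word}, an initial string of the $u_i$ must spell $w$, and it must use exactly one transition. The corresponding $v_i$ spell the next configuration, with an extra blank, followed by $\#$. Canceling $w$ and repeating produces an infinite run. Every infinite run gives a solution in the same way. Thus \eqref{eq:word} has a solution that uses a marked pair exactly when $M$ fails to halt on some input.

Use the code \eqref{eq:code} for this alphabet, and put $\ell=[w]+\kappa^{|w|}b-a$. For $z\in[-1,1]$, let $s=z^2$. Let $k$ now be the number of pairs, let $\zeta_i$ and $\omega$ be as before, and let $L_i$ be the Lagrange polynomials with $L_i(\zeta_j)=\delta_{ij}$. Update four coordinates by
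\[
\begin{split}
a'&=\textstyle\sum_iL_i(s)([u_i]+\kappa^{|u_i|}a),\\
b'&=\textstyle\sum_iL_i(s)([v_i]+\kappa^{|v_i|}b),\\
c'&=\kappa c+\omega(s),\\
e'&=\kappa e+\textstyle\sum_{i\ \mathrm{marked}}L_i(s),
\end{split}
\]
and overwrite four more with
\begin{equation}\label{eq:four}
s,\qquad\kappa zc,\qquad\kappa z\ell,\qquad z(s-\kappa e).
\end{equation}
As before, we can compute $\eta$ and $\kappa$ small enough for Lemma \ref{lm:realize}, which realizes this eight-dimensional SAS on a qutrit.

By \eqref{eq:four}, a collision occurs exactly when $c=\ell=0$ and $0<\kappa e\leq1$. At a reachable state, $c=0$ means that all past values of $s$ are nodes. In that case $\ell=0$ is equation \eqref{eq:word}, and $e$ is the sum of $\kappa^j$ over those $j$ for which $i_j$ is marked. Thus $\kappa e\leq1$, and $e>0$ exactly when a marked pair is used. By Lemma \ref{lm:collision}, the filter is injective if and only if $M$ halts on all inputs.
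\end{proof}

\subsection{The echo state property}

We now drop strict contractivity. The ESP concerns all initial states, so the simulated computation cannot be given a prescribed start. This is why Hooper's theorem is needed.

Take a deterministic Turing machine with at least one instruction. For every tape letter or internal state $\alpha$, choose an increasing rational affine contraction $h_\alpha:[0,1]\to[0,1]$, so that the images are pairwise disjoint. A {\it rule} $i$ consists of an instruction $(\st,\alpha)\to(\st',\alpha')$ and a tape letter $\beta$. For $\y\in[0,1]^2$, define
\[
\begin{split}
A_i(\y)&=\big(h_\beta(y_1),\ h_\st h_\alpha(y_2)\big),\\
A'_i(\y)&=\begin{cases}\big(h_{\alpha'}h_\beta(y_1),\ h_{\st'}(y_2)\big)&\text{(right move)},\\
\big(y_1,\ h_{\st'}h_\beta h_{\alpha'}(y_2)\big)&\text{(left move)}.\end{cases}
\end{split}
\]
A {\it chain} is a sequence $(i_t,\y_t)$ with $A'_{i_t}(\y_t)=A_{i_{t+1}}(\y_{t+1})$ for all consecutive terms. The following lemma is a version of the simulation in Refs.~\cite{moore,bbkt}.

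\begin{lemma}\label{lm:chain}
It is undecidable whether there are chains of every finite length.
\end{lemma}

\begin{proof}
Assign an infinite word $W(y)$ to each $y\in[0,1]$ as follows. If $y=h_\alpha(y')$ for a tape letter $\alpha$, set $W(y)=\alpha W(y')$. Otherwise, let $W(y)$ consist of blanks. This is well defined because the images are disjoint. Decode a point $(y_1,h_\st(y_2))$ as the configuration with state $\st$, left half-tape $W(y_1)$, and right half-tape $W(y_2)$, whose first letter is scanned. Then $A'_i(\y)$ decodes to the successor of the configuration decoded from $A_i(\y)$. A chain therefore gives a run of the same length.

Conversely, code a half-tape $\alpha_0\alpha_1\cdots$ by $\lim_mh_{\alpha_0}\cdots h_{\alpha_m}(0)$. This turns a run into a chain of the same length. The claim follows from Hooper's theorem.
\end{proof}

\begin{theorem}\label{th:esp}
The ESP is undecidable in each of the following classes:
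\begin{enumerate}[(i)]
\item rational single-qubit reservoirs with inputs in $[0,1]^3$;
\item rotation-encoded reservoirs with one input $\theta\in[0,\pi/2]$ and a rational channel $\E$ on an arbitrary number of qubits.
\end{enumerate}
\end{theorem}

\begin{proof}
Number the rules from $1$ to $k$. Let $\zeta_i=i/(k+1)$ and $\omega(s)=\prod_i(s-\zeta_i)^2$, and let $L_i$ be the Lagrange polynomials with $L_i(\zeta_j)=\delta_{ij}$. Note that $0\leq\omega\leq1$ on $[0,1]$.

{\it (i)} The inverse stereographic projection
\[
S({\bf w})=\frac{(2{\bf w},\,1-\|{\bf w}\|^2)}{1+\|{\bf w}\|^2}
\]
maps $\mathbb R^2$ injectively to the unit sphere, and $S([0,1]^2)$ contains no antipodal points. For $\z=(\y,s)\in[0,1]^3$, put
\[
\begin{split}
{\bf n}(\z)&=S\big(\textstyle\sum_iL_i(s)A_i(\y)\big),\\
{\bf n}'(\z)&=S\big(\textstyle\sum_iL_i(s)A'_i(\y)\big).
\end{split}
\]
Let $T_\z$ reset the qubit to $\ket0$ with probability $\omega(s)$. Otherwise, let it measure the spin along ${\bf n}(\z)$ and prepare the spin state along $\pm{\bf n}'(\z)$, with the sign given by the outcome. This is a rational reservoir. On the unit Bloch ball its linear part is
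\[
p(\z)=(1-\omega(s))\,{\bf n}'(\z)\,{\bf n}(\z)^\top .
\]
The Euclidean operator norm of $p(\z_m)\cdots p(\z_1)$ equals
\[
\prod_{t=1}^m(1-\omega(s_t))\prod_{t=1}^{m-1}\big|{\bf n}(\z_{t+1})\cdot{\bf n}'(\z_t)\big|.
\]
Trace distance is Euclidean distance on the Bloch ball, so two states can be mapped to orthogonal states exactly when this norm is one. That happens exactly when every $s_t$ is a node $\zeta_{i_t}$ and $(i_t,\y_t)$ is a chain. Lemmas \ref{lm:esp} and \ref{lm:chain} prove (i).

\medskip
{\it (ii)} We first turn chains into scalar sequences. Write a term $(i,\y)$ as the block
\[
(0,0,0,\zeta_i,y_1,y_2,1).
\]
A {\it link} is a pair of consecutive blocks whose terms form a chain. Call a window in $[0,1]^{20}$ {\it admissible} if it contains a link. When a chain is written in blocks, all its windows are admissible.

Conversely, suppose that all windows of a sequence are admissible. Away from the right end, a link then starts in every set of seven consecutive positions. If one starts at $t$, the next starts at $t+7$, because three consecutive zeros cannot start at $t+1,\dots,t+6$. Hence there are arbitrarily long sequences with only admissible windows if and only if there are arbitrarily long chains.

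The admissible windows form the intersection of $[0,1]^{20}$ with a finite union of proper rational affine subspaces. They are therefore the zeros in this cube of a nonzero rational polynomial $Q$, namely a product of sums of squares. Let $K\geq1$ bound its degree in each variable.

Put $z=\tan(\theta/2)\in[0,1]$. The rotation maps $\ket0$ to $\ket{\psi_z}=(\ket0+z\ket1)/\sqrt{1+z^2}$. Every monomial of $Q$ occurs, up to the common normalization, as an amplitude of the product state below. We can thus compute a nonzero rational vector $\chi$ with
\begin{equation}\label{eq:amp}
\bra\chi\bigotimes_{j=0}^{19}\ket{\psi_{z_{t-j}}}^{\otimes K}=\frac{Q(z_{t-19},\dots,z_t)}{\prod_j(1+z_{t-j}^2)^{K/2}}.
\end{equation}

The probe register consists of $20$ groups of $K$ qubits. The channel $\E$ moves group $j$, for $j=0,\dots,19$, into a shift register that delays it by $j$ steps, and resets the probes to $\ket0$. It measures the projector onto $\chi$ on the $20$ groups that emerge, and discards them. If the outcome is $\chi$, it resets one further memory qubit to $\ket0$. Otherwise it leaves that qubit unchanged. This channel is rational.

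In every solution, the probes and shift registers hold pure states determined by the input. The memory obeys
\[
\sigma_t=(1-r_t)\sigma_{t-1}+r_t\ket0\!\bra0,
\]
where $r_t$ is the square of \eqref{eq:amp} divided by $\|\chi\|^2$. If there are arbitrarily long chains, compactness gives a bi-infinite input with $r_t=0$ for all $t$, and the ESP fails. Otherwise there is $m$ such that every product of $m$ consecutive factors $1-r_t$ is smaller than one. This bound is uniform by compactness, so the ESP holds. Lemma \ref{lm:chain} proves (ii).
\end{proof}

Both constructions use probabilities that vanish by interference on a continuum of inputs. The next proposition shows that neither quantum states nor the continuum can be dispensed with. Its first part is the classical zero-pattern argument for stochastic matrices \cite{wolfowitz}. Its second part uses a descending-chain argument in the spirit of Ref.~\cite{lagarias}.

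\begin{proposition}\label{prop:dec}
The ESP is decidable, in every dimension, for:
\begin{enumerate}[(i)]
\item classical reservoirs, whose states are probability vectors and whose stochastic matrices are rational in the sense of Sec.~\ref{sec:facts};
\item quantum reservoirs given by a finite set of rational channels.
\end{enumerate}
\end{proposition}

\begin{proof}
{\it (i)} Lemma \ref{lm:esp} holds with the same proof, and orthogonality now means disjoint supports. The support of an image depends only on the original support and on the zero pattern of the matrix. The patterns that occur can be listed by Tarski's theorem. They define a finite directed graph on pairs of disjoint nonempty supports. The ESP fails exactly when this graph has arbitrarily long paths, that is, a cycle.

{\it (ii)} Let $Z_m$ be the set of pairs of states that some $m$-step composition maps to orthogonal states. Then
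\[
Z_{m+1}=\bigcup_\z(T_\z\times T_\z)^{-1}(Z_m)\subset Z_m,
\]
so the sequence is constant from the first $m$ with $Z_{m+1}=Z_m$. Write the states as $XX^\dagger$ and $YY^\dagger$, with $X$ and $Y$ of Hilbert--Schmidt norm one. In these variables $Z_m$ is the real algebraic set
\[
\prod_\Theta\tr\big(\Theta(XX^\dagger)\,\Theta(YY^\dagger)\big)=0,
\]
where $\Theta$ ranges over the finitely many $m$-step compositions. By the Hilbert basis theorem, the sequence stabilizes. Tarski's theorem lets us find the first such $m$ and test whether $Z_m$ is empty. By Lemma \ref{lm:esp}, this decides the ESP.
\end{proof}

\subsection{Injectivity of measurement records}

At a collision, two different channels agree on one state. If the reservoir is measured as it runs \cite{mujal,monitored}, each channel also acts on the states conditioned on earlier outcomes. We now show that one fixed measurement makes these states span $\BH$, whatever the invertible channels are, and that this removes the obstruction.

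Let $K_0,K_1,K_2$ be invertible operators with $\sum_aK_a^\dagger K_a=I$, and put $\M_a(X)=K_aXK_a^\dagger$. Suppose that this measurement follows each step of a strictly contractive reservoir. The averaged state $\rho_t=\sum_a\M_aT_{\z_t}(\rho_{t-1})$ is then determined by the input. The outcomes at times $s,\dots,t$ have probabilities
\begin{equation}\label{eq:law}
\tr\big(\M_{a_t}T_{\z_t}\cdots\M_{a_s}T_{\z_s}(\rho_{s-1})\big).
\end{equation}

\begin{definition}
The measurement is irreducible if the only complex subspaces of $\BH$ that are invariant under both $\M_0^{-1}\M_1$ and $\M_0^{-1}\M_2$ are $\{0\}$ and $\BH$.
\end{definition}

\begin{example}\normalfont
Arbitrarily weak irreducible measurements exist in every dimension. Let $G_0=I$, and let $G_1$ be diagonal with entries $\lambda_j=e^{(1+i)j\tau}$ for a small $\tau>0$. Let $G_2$ be invertible with no zero entries. The $d^2$ numbers $\lambda_j\bar\lambda_l$ are distinct, so every invariant subspace of $X\mapsto G_1XG_1^\dagger$ is spanned by matrix units. The map $X\mapsto G_2XG_2^\dagger$ sends each matrix unit to a matrix with no zero entries. Hence the two maps have no common proper nonzero invariant subspace.

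Set $R=\sum_aG_a^\dagger G_a$ and $K_a=G_aR^{-1/2}$. Since $K_0^{-1}K_a=R^{1/2}G_aR^{-1/2}$, this measurement is irreducible. As $G_1,G_2\to I$, every $K_a$ tends to $I/\sqrt3$.
\end{example}

\begin{theorem}\label{th:record}
Let a strictly contractive reservoir with invertible channels be monitored by an irreducible measurement. If two inputs $\underline\z,\underline\z'\in(D_n)^{\mathbb Z}$ give the same joint distribution of the outcomes at times $t-d^2,\dots,t+d^2-1$, then $T_{\z_t}=T_{\z'_t}$. Consequently, the map from bi-infinite inputs to laws of the record is injective if and only if $\z\mapsto T_\z$ is injective.
\end{theorem}

\begin{proof}
Let $W\subset\BH$ be a proper nonzero subspace. By irreducibility, the three spaces $\M_aW$ cannot all coincide, and neither can the three spaces $\M_a^{-1}W$. Therefore
\begin{equation}\label{eq:grow}
\dim\bigcap_a\M_a^{-1}W<\dim W<\dim\sum_a\M_aW.
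\end{equation}

Fix $\tau\in\{t-1,t\}$. The window contains at least $d^2-1$ measurements before time $\tau$ and at least as many after it. For each string $\alpha$ of earlier outcomes in the window, let $f_\alpha$ be the unnormalized state just before the measurement at $\tau$. For each string $\beta$ of later outcomes, let $l_\beta$ be the linear functional that gives its probability from the state just after that measurement. The probabilities \eqref{eq:law} are then $l_\beta(\M_af_\alpha)$.

Start from the span of the state at the beginning of the window and apply the right inequality in \eqref{eq:grow} at each step. Since the channels are invertible, the $f_\alpha$ span $\BH$. Likewise, start from the kernel of the trace at the end of the window and apply the left inequality backward in time. This shows that the $l_\beta$ have no common nonzero kernel. Thus the matrix $\Phi$ with columns $f_\alpha$ is surjective, and the matrix $\Lambda$ with rows $l_\beta$ is injective. The same holds for the matrices $\Phi'$ and $\Lambda'$ of the second input. By hypothesis,
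\[
\Lambda\M_a\Phi=\Lambda'\M_a\Phi',\qquad a=0,1,2.
\]

It follows that $\ker\Phi=\ker\Phi'$, so $\Phi'=X\Phi$ for an invertible map $X$ on $\BH$. Hence $\Lambda=\Lambda'\M_aX\M_a^{-1}$, and $\M_aX\M_a^{-1}$ does not depend on $a$. This means that $X$ commutes with each $\M_0^{-1}\M_a$. By Schur's lemma, $X$ is a scalar. Both $\sum_\alpha f_\alpha$ and $\sum_\alpha f'_\alpha$ have trace one, so $X$ is the identity.

The two inputs therefore have the same conditional states at $\tau=t-1$ and at $\tau=t$. Writing $f_\alpha$ for those at $t-1$, we get $T_{\z_t}\M_af_\alpha=T_{\z'_t}\M_af_\alpha$. The vectors $\M_af_\alpha$ span $\BH$, so $T_{\z_t}=T_{\z'_t}$. The last assertion follows, since equal sequences of channels give equal laws.
\end{proof}

\begin{example}\normalfont
No measurement with two Kraus operators has this property for all such reservoirs. Some nontrivial combination of $K_0$ and $K_1$ is singular. Hence there are unit vectors $\varphi$ and $\varphi'$ such that $K_0\varphi$ and $K_1\varphi$ are both multiples of $\varphi'$. Put $\sigma=\ket\varphi\!\bra\varphi$, choose a unitary $\mathcal U_0$ with $\mathcal U_0\varphi'=\varphi$, and let $\mathcal U_z=e^{iz\sigma}\mathcal U_0$ for $z\in[0,1]$. The channels
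\[
T_z(\rho)=(1-\epsilon)\,\mathcal U_z\rho\,\mathcal U_z^\dagger+\epsilon\sigma
\]
are distinct, invertible, and strictly contractive. Nevertheless, the state before every measurement is $\sigma$, so the law of the record does not depend on the input.
\end{example}

\section{Discussion}\label{sec:discussion}

The design questions of Refs.~\cite{mpo23,mpo25} differ sharply in difficulty. Whether a strictly contractive rational reservoir responds to its input at all is decidable, because those papers reduce it to the existence of a common fixed point of the channels. Whether it keeps all inputs apart is undecidable for one qubit and one scalar input. Without strict contractivity, whether it forgets its initial state is undecidable for one qubit and three inputs. Every mechanically checkable sufficient condition for either of these two properties must therefore miss some reservoirs that have it. For a fixed noise channel, the obstruction to deciding injectivity is already present in a two-parameter family that satisfies the rank condition.

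These theorems concern exact properties of specially constructed reservoirs. They do not say that typical reservoirs are hard to analyze, and any added reset enforces the ESP. They do rule out general quantitative guarantees. Remark \ref{rem:margin} shows that injectivity gives no computable separation between outputs. Similarly, the ESP gives no computable bound on the washout time, since such a bound would make the condition in Lemma \ref{lm:esp} decidable. The injectivity construction uses only the affine structure of the state space and is not specifically quantum. The ESP construction is, by Proposition \ref{prop:dec}.

Three cases remain open: injectivity for a single qubit with a unitary encoding, the ESP for a single qubit with one or two inputs, and whether part (ii) of Theorem \ref{th:degree} holds for $d=2$.

Theorem \ref{th:record} gives a way to obtain injectivity by design. With an irreducible measurement and invertible, strictly contractive channels, it is enough to check that distinct inputs select distinct channels, which is decidable for rational reservoirs. The reachable set plays no role. The cost is that the theorem uses exact joint probabilities of $2d^2$ outcomes, some of them later than the input being recovered. It gives no bound on the number of experimental runs needed to estimate those probabilities, and finding one is a natural next step.

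\end{document}
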